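\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OA}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title[Cutting spheres with few spheres]{Cutting Spheres with Few Spheres: Sharp Rates and Memory Bounds for Weakly Convex Constrained Optimization}
\author{Claude}
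\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cutting spheres algorithm of Bednarczuk, Bruccola, Pesquet and Rutkowski solves weakly convex constrained problems in $\R^n$ globally. Their convergence theorem gives no rate, and it requires every quadratic cut to be kept forever.

Under the same assumptions, we show that only $O(\eps^{-n/2})$ iterates of this algorithm violate a constraint by more than $\eps$. This order is optimal. We then determine how many spheres must be stored when cuts may be aggregated in any valid way.

Exactly $n$ spheres are necessary and sufficient for global convergence. For a polynomial rate in fixed dimension, $\Theta(\log(1/\eps))$ spheres are necessary and sufficient, and with this many the exponent can be brought arbitrarily close to $n/2$. Both lower bounds on the number of spheres hold for a single problem with one quartic constraint. The same problem shows that the convergence theorem fails in every infinite-dimensional Hilbert space.
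\end{abstract}
\keywords{Weak convexity, outer approximation, quadratic cuts, constraint aggregation, complexity}
\maketitle

\section{Introduction}

Let $n\ge2$ and $z\in\R^n$. This paper is about the global solution of
\begin{equation}\label{P}\tag{P}
\underset{x\in\A}{\text{minimize}}\;\; J(x)=\tfrac12\|x-z\|^2,\qquad
\A=\{x\in\R^n\mid f_i(x)\le0,\ i=1,\dots,m\}.
\end{equation}
Each $f_i\colon\R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous and $\rho_i$-weakly convex, which means that $f_i+\frac{\rho_i}2\|\cdot\|^2$ is convex. We write $J^*$ for the optimal value and set $f=\max_i f_i$. Problems with a weakly convex objective can be put in this form by adding one variable \cite[Theorem 2.1]{BBPR}.

Bednarczuk, Bruccola, Pesquet and Rutkowski \cite{BBPR} introduced the \emph{Cutting spheres algorithm} for \eqref{P}. It minimizes $J$ over an outer approximation of $\A$, removes balls that contain the minimizer and miss $\A$, and repeats. Their main result \cite[Theorem 5.3]{BBPR} is that, under Assumption \ref{ass} below, the iterates have three properties.
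\begin{enumerate}[label=(C\arabic*)]
\item They have a cluster point, and all their cluster points solve \eqref{P}.
\item They converge if \eqref{P} has only one solution.
\item Their objective values are nondecreasing and tend to $J^*$.
\end{enumerate}
We make this theorem quantitative, and we find how far its use of unboundedly many cuts can be reduced.

\subsection{Related works}

The method descends from Kelley's cutting planes \cite{Kelley} and their extension to abstract convexity \cite{Rubinov}. Concave quadratic minorants were also used by Breiman and Cutler \cite{BC}.

The closest complexity results that we know of concern two related methods. Vinod, Israel and Topcu \cite{VIT} prove that $O(\eps^{-n/2})$ quadratic cuts suffice when the data have Lipschitz gradients. Their proof uses a quadratic \emph{upper} bound on the constraint, which a weakly convex function need not have. G\"o\ss, Martin, Pokutta and Sharma \cite{GMPS} allow nonsmooth Lipschitz constraints, and the packing bound for their norm-induced cuts has order $\eps^{-n}$. Both methods keep all their cuts.

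For convex problems, aggregation makes it possible to keep a bounded number of cuts \cite{Kiwiel,Combettes}. For \eqref{P}, Algorithms 2 and 3 of \cite{BBPR} cap the number of constraints, but they may stop with only a bound on the optimal value when the cap is reached. The later application \cite{Bruccola} uses the same cap. In proof complexity, Galesi, Pudl\'ak and Thapen \cite{GPT} showed that a constant number of stored inequalities suffices for cutting plane refutations over Boolean variables. Our way of measuring memory follows that literature.

\subsection{Constraint aggregation and contribution}

We allow a method to replace its current inequalities, after each cut, by any $M$ inequalities of the same type that they imply (Definition \ref{def:scheme}). In fixed dimension, the results are as follows.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
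\hline
Stored spheres & Behaviour & Reference\\ \hline
$M<n$ & the bound never exceeds that of a convex relaxation & Theorem \ref{th:fewer}\\
$M=n$ & global convergence, with explicit iterates & Theorem \ref{th:n}\\
$M$ fixed & $\exp(c\,\eps^{-1/(4M+2)})$ cuts may be needed & Theorem \ref{th:lower}\\
$M=o(\log(1/\eps))$ & no polynomial bound in $1/\eps$ on the number of cuts & Theorem \ref{th:lower}\\
$M=O_\gamma(\log(1/\eps))$ & $O(\eps^{-n/2-\gamma})$ cuts suffice, for any $\gamma>0$ & Theorem \ref{th:log}\\
$M=\infty$ & $O(\eps^{-n/2})$ cuts suffice, and this is optimal & Theorem \ref{th:rate}, Remark \ref{rem:sharp}\\ \hline
\end{tabular}
\end{center}

The last line is about the unmodified algorithm, and it implies \cite[Theorem 5.3]{BBPR}. Under an error bound we also obtain the sharp rate $J^*-J(x_k)=O(k^{-2/(n-1)})$. With $n$ spheres, (C3) holds for all the iterates, while (C1) and (C2) hold for a subsequence that the algorithm itself selects. With bounded memory, such a selection cannot be avoided (Proposition \ref{prop:subseq}).

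\subsection{Motivation}

The growing nonconvex subproblem is the main cost of the Cutting spheres algorithm. The conclusion of \cite{BBPR} proposes constraint aggregation and the extension to more general spaces as directions for research. Our aim is to establish what can be achieved in these two directions. The results are theoretical: we work in exact real arithmetic and count inequalities, not bits. The lower bounds concern outer approximation by spheres, not arbitrary algorithms.

\subsection{Organization of the paper}
\begin{itemize}[leftmargin=2.2cm]
\item[Section 2] Cuts, aggregation and a test problem are defined.
\item[Section 3] We prove sharp rates for the Cutting spheres algorithm.
\item[Section 4] We give a convergent algorithm with $n$ spheres.
\item[Section 5] We show that $n-1$ spheres are too few.
\item[Section 6] We obtain a nearly optimal rate with $O(\log(1/\eps))$ spheres.
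\item[Section 7] We show that a polynomial rate requires $\Omega(\log(1/\eps))$ spheres.
\end{itemize}

\section{About the outer approximation sets}

\subsection{Quadratic cuts}

After a translation, $z=0$. We exclude the trivial case $0\in\A$. Open and closed balls are denoted by $B(c,r)$ and $\bar B(c,r)$. The following is \cite[Assumption 4.1]{BBPR}, and it is in force throughout.

\begin{assumption}\label{ass}
The set $\A$ is nonempty. For some $\bar R>R:=\sqrt{2J^*}$, the functions $f_i$ are finite and continuous on an open set containing $E=\bar B(0,\bar R)$.
\end{assumption}

Fix $a_i\ge\rho_i/2$, where $\rho_i\ge0$, and let $\tilde f_i=f_i+a_i\|\cdot\|^2$. Given $b\in\partial\tilde f_i(w)$, put $g=b-2a_iw$ and
\begin{equation}\label{cut}
L(x)=\tilde f_i(w)+\langle b,x-w\rangle-a_i\|x\|^2=f_i(w)+\langle g,x-w\rangle-a_i\|x-w\|^2 .
\end{equation}
We call $L$ a \emph{cut} at $w$, and a \emph{leading cut} if $f_i(w)=f(w)$. Since $L\le f_i$, we have $L\le0$ on $\A$.

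On $E$, the sets $\partial\tilde f_i(w)$ are nonempty and uniformly bounded \cite[Theorems 23.4 and 24.7]{Rock}. We fix $a>0$ and $G>0$ such that $a_i\le a$, $\|b\|\le G$ and $\|g\|\le G$ for all cuts at points of $E$. Applying $L\le f_i$ along finer and finer subdivisions of a segment shows that $f$ is $G$-Lipschitz on $E$.

\subsection{Schemes with $M$ spheres}

An inequality $q(x)\le0$ is \emph{spherical} if
\begin{equation}\label{spherical}
q(x)=-\alpha\|x\|^2+\langle b,x\rangle+c,\qquad \alpha\ge0 .
\end{equation}
Apart from trivial cases, it removes an open ball or an open half-space.

\begin{definition}\label{def:scheme}
A \emph{scheme with $M$ spheres} is a sequence of cuts $L_0,L_1,\dots$ and of sets $\OA_0=\R^n,\OA_1,\dots$, each set being defined by at most $M$ spherical inequalities, such that
\begin{equation}\label{step}
\OA_k\cap\{L_k\le0\}\subset\OA_{k+1}\qquad\text{for all }k.
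\end{equation}
The scheme \emph{reaches accuracy $\eps$ after $T$ cuts} if some minimizer $\hat x$ of $J$ over $\OA_T$ satisfies $f(\hat x)\le\eps$.
\end{definition}

By induction, $\OA_k$ contains every point that satisfies the first $k$ cuts. In particular $\A\subset\OA_k$, and so $J(\hat x)\le J^*$. Several successive relaxations between two cuts amount to a single step \eqref{step}. The definition does not restrict where cuts are generated, or how much computation is spent on choosing $\OA_{k+1}$.

\subsection{A test problem}

Most of our lower bounds use \eqref{P} with
\begin{equation}\label{TP}\tag{TP}
m=1,\qquad f(x)=(1-\|x\|^2)(2-\|x\|^2).
\end{equation}
The admissible curvatures are $a_1\ge3$. We have $\A=\{1\le\|x\|^2\le2\}$ and $J^*=1/2$, and $f(x)\ge1-\|x\|^2$ on the unit ball.

\begin{lemma}\label{lem:local}
Let $L$ be a cut at $w$ for \eqref{TP} and let $0<h\le1/10$. If $1-h^2\le\|x\|^2\le1$ and $L(x)>0$, then $\|x-w\|<h$.
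\end{lemma}
\begin{proof}
Expanding \eqref{cut} gives
\[
f(x)-L(x)=(\|x\|^2-\|w\|^2)^2+(2\|w\|^2+a_1-3)\|x-w\|^2 .
\]
The left side is less than $f(x)\le1.01h^2$. The first term on the right then forces $\|w\|^2>3/4$, and the second gives the claim.
\end{proof}

\section{Rate of convergence of the Cutting spheres algorithm}

We recall the algorithm of \cite{BBPR}, with the index of $\OA_k$ shifted by one. Since $\A\subset\OA_k$, its iterates lie in $\bar B(0,R)$, so the required cuts exist.

\begin{algorithm}[H]
\caption{Cutting spheres \cite{BBPR}}\label{alg1}
\begin{algorithmic}
\STATE $x_0=0$, $\OA_0=\R^n$
\FOR{$k=0,1,\dots$}
\STATE Form $\OA_{k+1}$ by adding to $\OA_k$ one cut at $x_k$ for each $i$ with $f_i(x_k)>0$
\STATE Take $x_{k+1}\in\arg\min_{\OA_{k+1}}J$, with $x_{k+1}=x_k$ if $x_k\in\A$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To handle nonsmooth constraints we pack points together with their subgradients. This device goes back to the approximation of convex bodies by polytopes \cite{Dudley,BI}, and the map used below is Minty's parametrization \cite{Minty}.

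\begin{lemma}\label{lem:pack}
Let $(u_k,v_k)$ be pairs in $\R^d\times\R^d$ with $\|u_k\|\le U$, $\|v_k\|\le V$ and $\langle u_k-u_j,v_k-v_j\rangle>\eps$ for $j\ne k$, where $U,V,\eps>0$. There are at most $(1+2\sqrt{UV/\eps})^d$ of them.
\end{lemma}
\begin{proof}
Let $y_k=\sqrt{V/U}\,u_k+\sqrt{U/V}\,v_k$. Then $\|y_k\|\le2\sqrt{UV}$ and $\|y_k-y_j\|^2\ge4\langle u_k-u_j,v_k-v_j\rangle>4\eps$. The balls $B(y_k,\sqrt\eps)$ are therefore disjoint subsets of $B(0,2\sqrt{UV}+\sqrt\eps)$. Compare volumes.
\end{proof}

\begin{theorem}\label{th:rate}
Let $(x_k)$ be generated by Algorithm \ref{alg1}.
\begin{enumerate}
\item For every $\eps>0$, at most $m(1+2\sqrt{RG/\eps})^n$ indices $k$ satisfy $f(x_k)>\eps$. Consequently, {\rm(C1)--(C3)} hold.
\item Suppose that, for some $\kappa>0$, $R-\|x\|\le\kappa f(x)$ on $B(0,R)$. Then $J^*-J(x_k)=O(k^{-2/(n-1)})$.
\end{enumerate}
\end{theorem}

The hypothesis in (ii) follows from the usual error bound $d(x,\A)\le\kappa\max\{f(x),0\}$.

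\begin{proof}
(i) Suppose that $j<k$ and that the $i$th constraint is violated at $x_j$ and $x_k$. Let $b_j,b_k$ be the subgradients of $\tilde f_i$ used there, and let $L$ be the corresponding cut at $x_j$. Since $L(x_k)\le0$,
\begin{equation}\label{sep}
f_i(x_k)\le f_i(x_k)-L(x_k)=\tilde f_i(x_k)-\tilde f_i(x_j)-\langle b_j,x_k-x_j\rangle\le\langle b_k-b_j,x_k-x_j\rangle .
\end{equation}
For each $i$, apply Lemma \ref{lem:pack} to the indices with $f_i(x_k)>\eps$. This gives the bound. Hence every cluster point of the bounded sequence $(x_k)$ is feasible and has norm at most $R$. As the sets $\OA_k$ decrease, (C1)--(C3) follow.

(ii) Let $\sigma_k=R-\|x_k\|$ and $0<\delta\le R/2$. Consider the indices $k$ with $\delta/2<\sigma_k\le\delta$. For each of them, choose $i$ with $f_i(x_k)>\delta/(2\kappa)$, let $b_k$ be the corresponding subgradient, and put $v_k=x_k/\|x_k\|$. Divide these indices into classes, their number being bounded independently of $\delta$, so that within a class:
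\begin{itemize}
\item the index $i$ is the same;
\item $\|b_k-b_j\|\le1/(8\kappa)$;
\item $\langle v_k,\bar v\rangle\ge1/2$ for a common unit vector $\bar v$.
\end{itemize}
Since $x_k=Rv_k-\sigma_kv_k$, inequality \eqref{sep} gives $R\langle b_k-b_j,v_k-v_j\rangle>\delta/(4\kappa)$ for distinct indices in a class.

Let $\pi$ be the orthogonal projection onto $\bar v^\perp$. The spherical cap that contains the $v_k$ is the graph of a $\sqrt3$-Lipschitz function, so $\|v_k-v_j\|\le2\|\pi v_k-\pi v_j\|$. Write $b_k=t_k+\beta_kv_k$ with $t_k\in\bar v^\perp$. Then $|\beta_k|\le2G$, $\|t_k\|\le3G$, and
\[
\langle\beta_kv_k-\beta_jv_j,v_k-v_j\rangle=\tfrac12(\beta_k+\beta_j)\|v_k-v_j\|^2\le8G\|\pi v_k-\pi v_j\|^2 .
\]
Thus Lemma \ref{lem:pack} applies in $\bar v^\perp$ to the pairs $(\pi v_k,\,t_k+8G\pi v_k)$, with $U=1$, $V=11G$ and separation $\delta/(4\kappa R)$. Each class has $O(\delta^{-(n-1)/2})$ elements.

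By (i), only finitely many $\sigma_k$ exceed $R/2$. Summing over dyadic scales shows that $O(\delta^{-(n-1)/2})$ indices satisfy $\sigma_k>\delta$. The claim follows, because $(\sigma_k)$ is nonincreasing and $J^*-J(x_k)\le R\sigma_k$.
\end{proof}

\begin{remark}\label{rem:sharp}
No scheme improves either exponent, whatever its memory.

For (i), let $\eps\le1/32$, $m=1$ and $f(x)=\max\{4\eps(1-\|x\|^2),\frac14-\|x\|^2\}$. Take the least admissible curvature $a_1=1$. Then $R=1$, and $G=4$ is valid for $\bar R=2$. A cut at $w$ is a convex combination of $\frac14-\|x\|^2$ and $4\eps(1-\|x\|^2)-(1-4\eps)\|x-w\|^2$. Outside $B(0,1/2)$, it removes only points of $B(w,\sqrt{5\eps})$. To reach accuracy $\eps$ one must remove $\{1/4\le\|x\|^2<3/4\}$, which takes $\Omega(\eps^{-n/2})$ cuts.

For (ii), use \eqref{TP}, where $\kappa=1$. If $J^*-\min_{\OA_k}J<h^2/2$ with $h\le1/10$, then by Lemma \ref{lem:local} the sphere of radius $\sqrt{1-h^2}$ is covered by $k$ balls of radius $h$. Hence $k=\Omega(h^{-(n-1)})$.
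\end{remark}

\section{Cutting spheres algorithm with $n$ spheres}

\subsection{Enlarging a ball}

We first show how to enlarge an excluded ball by removing small balls one at a time, while never storing more than $n$ inequalities. An inversion makes the inequalities linear. They are then advanced in lexicographic order, in the spirit of \cite{GPT}. Each new inequality bounds a positive combination of slacks from below, as in Dantzig's cut \cite{Dantzig}.

\begin{lemma}\label{lem:sweep}
For every $\tau\in(0,1]$ there are $\lambda>1$, unit vectors $w_0,\dots,w_{N-1}$ and sets $P_0,\dots,P_N$, each defined by at most $n$ spherical inequalities, such that $P_0=\{\|x\|\ge1\}$, $P_N=\{\|x\|\ge\lambda\}$ and
\[
w_l\in P_l\subset P_0,\qquad P_l\setminus B(w_l,\tau)\subset P_{l+1}\qquad(0\le l<N).
\]
\end{lemma}
\begin{proof}
\emph{Inversion.} Let $\ee$ be the first basis vector. The map $\iota(x)=\ee+2(x-\ee)/\|x-\ee\|^2$ is an involution of $\R^n\setminus\{\ee\}$. For $y=\iota(x)$ and $y'=\iota(x')$,
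\begin{equation}\label{inv}
y_1=\frac{\|x\|^2-1}{\|x-\ee\|^2},\qquad \|x-\ee\|\,\|y-\ee\|=2,\qquad
\|x-x'\|=\frac{2\|y-y'\|}{\|y-\ee\|\,\|y'-\ee\|}.
\end{equation}
Put $\varrho=2/\tau$ and $\Omega=\{y\mid |y_i|\le\varrho\text{ for }2\le i\le n\}$. For any $t$ with $t_1=0$ we have $\|t-\ee\|\ge1$, and \eqref{inv} yields
\begin{equation}\label{transfer}
x\notin B(\ee,\tau)\ \Rightarrow\ y\in\Omega,\qquad\qquad x\notin B(\iota(t),\tau)\ \Rightarrow\ \|y-t\|\ge\tau/4 .
\end{equation}

\emph{The cones.} Let $\theta_n=\tau/(4\sqrt n)$ and, for $j=n,\dots,2$,
\[
N_j=\lceil(2\varrho+1)/\theta_j\rceil,\qquad \theta_{j-1}=2^{-N_j}.
\]
Let $\nu=(\nu_2,\dots,\nu_j)$ be a word of nonnegative integers, with $2\le j\le n$. Set $t_1=0$, $s_1(y)=S_1(y)=y_1$ and, for $2\le i\le j$,
\[
t_i=-\varrho+\nu_i\theta_i,\qquad s_i=y_i-t_i+2^{\nu_i}S_{i-1},\qquad S_i=s_i+2^{\nu_i}S_{i-1}.
\]
Let $C_\nu=\{y\mid s_1(y)\ge0,\dots,s_j(y)\ge0\}$. We use three facts.
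\begin{enumerate}[label=(\alph*)]
\item On $C_\nu$ we have $S_i\ge\max_{l\le i}|y_l-t_l|$. This follows by induction on $i$, because $y_i-t_i$ and $S_i$ are the difference and the sum of the nonnegative numbers $s_i$ and $2^{\nu_i}S_{i-1}$.
\item Increasing the last letter $\nu_j$ by one replaces $s_j$ by $S_j-\theta_j$.
\item Appending the letter $0$ adds the inequality $y_{j+1}+\varrho+S_j\ge0$, which already holds on $C_\nu\cap\Omega$.
\end{enumerate}

\emph{The steps.} Start from the half-space $\{y_1\ge0\}$. The first step uses $w_0=\ee$ and passes to the word $(0,\dots,0)$ of length $n-1$. By (c), it loses no point of $\Omega$. Every later step is of one of two kinds.

If $j=n$ and $\nu_n<N_n$, use $w_l=\iota(t)$ and increase $\nu_n$ by one. By (a) and (b), no point with $\|y-t\|\ge\tau/4$ is lost. Note that $t\in C_\nu$, since all the $s_i$ vanish at $t$.

If $\nu_j=N_j$, use $w_l=\ee$. Here $t_j\ge\varrho+1$, so on $C_\nu\cap\Omega$ we have $0\le s_j\le-1+2^{N_j}S_{j-1}$, that is,
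\begin{equation}\label{carry}
S_{j-1}\ge\theta_{j-1}.
\end{equation}
If $j=2$, this is the last step. If $j\ge3$, delete $\nu_j$ and increase $\nu_{j-1}$ by one. If the new letter is still less than $N_{j-1}$, fill the word up with zeros. By \eqref{carry}, (b) and (c), no point of $\Omega$ is lost.

The words increase lexicographically and satisfy $\nu_i\le N_i$, so the last step is reached.

\emph{Return to the variable $x$.} The point $y=\ee$ is never lost, so $s_i(\ee)\ge0$ at every stage. For $x\ne\ee$,
\[
\|x-\ee\|^2\,s_i(\iota(x))=s_i(\ee)\|x-\ee\|^2+2\langle\nabla s_i,x-\ee\rangle .
\]
Hence the sets $P_l=\{\ee\}\cup\iota(C_\nu\setminus\{\ee\})$, for $0<l<N$, are defined by at most $n$ spherical inequalities. By \eqref{inv}, they lie in $P_0$, and $w_l$ is a unit vector of $P_l$. The inclusions $P_l\setminus B(w_l,\tau)\subset P_{l+1}$ follow from \eqref{transfer}. At the last step \eqref{carry} reads $y_1\ge\theta_1$, which gives $\|x\|^2\ge1+\theta_1\tau^2$. Take $\lambda=\sqrt{1+\theta_1\tau^2}$.
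\end{proof}

\subsection{The algorithm and its convergence}

Write $\lambda(\tau)$, $N(\tau)$, $w_l^\tau$ and $P_l^\tau$ for the objects of Lemma \ref{lem:sweep}. The vector $w_l^\tau$ is given explicitly by the current word, so the algorithm below needs no optimization solver. We denote by $g_k$ the vector $g$ of a leading cut $L_k$ at $x_k$.

\begin{algorithm}[H]
\caption{Cutting spheres with $n$ spheres}\label{alg2}
\begin{algorithmic}
\STATE $x_0=0$; choose $r>0$ with $\|g_0\|r+ar^2\le f(0)$; set $\OA_1=\{\|x\|\ge r\}$, $\tau=1$, $l=0$
\FOR{$k=1,2,\dots$}
\STATE $x_k=r\,w_l^\tau$; stop if $f(x_k)\le0$
\IF{$f(x_k)\ge\|g_k\|\tau r+a\tau^2r^2$}
\STATE $\OA_{k+1}=rP_{l+1}^\tau$, \ $l\leftarrow l+1$
\STATE If $l=N(\tau)$, then $r\leftarrow\lambda(\tau)r$ and $l\leftarrow0$
\ELSE
\STATE $\OA_{k+1}=\{\|x\|\ge r\}$, \ $\tau\leftarrow\tau/2$, \ $l\leftarrow0$ \qquad\% $k$ is a restart iteration
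\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:n}
Algorithm \ref{alg2} is a scheme with $n$ spheres, and $x_k\in\arg\min_{\OA_k}J$ for every $k$. If it stops, the last iterate solves \eqref{P}. Otherwise the set $\mathbb K$ of restart iterations is infinite, and
\begin{enumerate}
\item $(x_k)_{k\in\mathbb K}$ satisfies {\rm(C1)} and {\rm(C2)};
\item $(x_k)_{k\in\mathbb N}$ satisfies {\rm(C3)}.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{cut}, $L_0>0$ on $B(0,r)$. At the start of iteration $k\ge1$ we have $\OA_k=rP_l^\tau$. If the test succeeds, then $L_k>0$ on $B(x_k,\tau r)$, and Lemma \ref{lem:sweep} gives \eqref{step}. If it fails, then $\OA_k\subset\OA_{k+1}$. Moreover $x_k\in\OA_k\subset\{\|x\|\ge r\}$ and $\|x_k\|=r$, so $x_k$ minimizes $J$ over $\OA_k$. By induction, $\A\subset\OA_k$, $r\le R$, and the next cut exists. A feasible iterate is therefore a solution.

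Suppose that the algorithm does not stop. If $\mathbb K$ were finite, $\tau$ would eventually be constant, and $r$ would be multiplied by $\lambda(\tau)>1$ every $N(\tau)$ iterations. This contradicts $r\le R$.

Thus $\mathbb K$ is infinite and $\tau\to0$. At a restart iteration, $f(x_k)<G\tau R+a\tau^2R^2$. Every cluster point of the bounded sequence $(x_k)_{k\in\mathbb K}$ is therefore feasible and has norm at most $R$, which proves (i). Since $r$ never decreases, (ii) follows.
\end{proof}

The next result shows that, with bounded memory, (C1) cannot be required of the whole sequence.

\begin{proposition}\label{prop:subseq}
For every $M$ there is a smooth instance of \eqref{P}, with an admissible curvature, for which the following holds. If a scheme with $M$ spheres generates its cuts at a bounded sequence of infeasible points $x_k$, and $\min_{\OA_k}J\to J^*$, then some cluster point of $(x_k)$ is not a solution.
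\end{proposition}
\begin{proof}
Let $\mathcal S$ consist of $M+3$ equally spaced points on a great circle of the unit sphere, and let $\mathcal V$ be the set of midpoints of the arcs between them. Take
\[
f(x)=2-\|x\|^2-\exp\Big(-\prod_{s\in\mathcal S}\|x-s\|^2\Big),
\]
and $a_1\ge2$ such that $f+(a_1-1)\|\cdot\|^2$ is convex. The solution set is $\mathcal S$. A cut at $w$ satisfies $L(x)\le f(x)-\|x-w\|^2$. Thus $L_k<0$ on $\mathcal S$, and $\mathcal S\subset\operatorname{int}\OA_k$ for all $k$. In particular, no minimizer of $J$ over $\OA_k$ is feasible.

The cut at $s\in\mathcal S$ is $1-\|x\|^2-(a_1-1)\|x-s\|^2$, which is negative on $\mathcal V$. Suppose that all cluster points lie in $\mathcal S$. By continuity there are $k_0$ and a neighbourhood $V$ of $\mathcal V$ such that $L_k<0$ on $V$ for all $k\ge k_0$. Then $\OA_{k_0}\cap V\subset\OA_k$ for these $k$, so $\OA_{k_0}\cap V$ misses $B(0,1)$.

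Each point of $\mathcal V$ thus lies in the closure of one of the at most $M$ balls or half-spaces removed in $\OA_{k_0}$. One of these closures contains two points of $\mathcal V$. Its intersection with the great circle is connected, so it contains a point of $\mathcal S$. This contradicts $\mathcal S\subset\operatorname{int}\OA_{k_0}$.
\end{proof}

\section{Hidden convexity with fewer than $n$ spheres}

In this section we also allow $\R^n$ to be replaced by a real Hilbert space $\mathcal H$. As in \cite[Section 2]{BBPR}, consider the convex relaxation
\[
J_{\rm rel}=\inf\{\sigma/2\mid \|x\|^2\le\sigma,\ \tilde f_i(x)\le a_i\sigma\text{ for all }i\}.
\]
For $q$ as in \eqref{spherical}, let $\hat q(x,\sigma)=-\alpha\sigma+\langle b,x\rangle+c$. The following lemma is a form of the known hidden convexity of systems with few spheres; see \cite{Beck,BB} and \cite[Section 7]{BBPR}.

\begin{lemma}\label{lem:hidden}
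Suppose that the spherical inequalities $q_1\le0,\dots,q_N\le0$, with $N\le\dim\mathcal H$, imply the spherical inequality $q\le0$. If $\|\bar x\|^2\le\sigma$ and $\hat q_j(\bar x,\sigma)\le0$ for all $j$, then $\hat q(\bar x,\sigma)\le0$.
\end{lemma}
\begin{proof}
There is a nonzero direction $(v,\omega)\in\mathcal H\times\R$ along which all the $\hat q_j$ are constant. If $v=0$, all the $q_j$ are affine. Then $q_j(\bar x)\le0$ for all $j$, and $\hat q(\bar x,\sigma)\le q(\bar x)\le0$.

If $v\ne0$, the equation $\|\bar x+tv\|^2=\sigma+t\omega$ has roots $t_-\le0\le t_+$. The points $x_\pm=\bar x+t_\pm v$ satisfy $q_j(x_\pm)=\hat q_j(\bar x,\sigma)\le0$. Hence $q(x_\pm)\le0$, and $\hat q(\bar x,\sigma)$ is a convex combination of these two numbers.
\end{proof}

\begin{theorem}\label{th:fewer}
Suppose that each set $\OA_k$ of a scheme is defined by finitely many spherical inequalities, fewer than $\dim\mathcal H$. Then $\inf_{\OA_k}J\le J_{\rm rel}$ for all $k$. For \eqref{TP}, $J_{\rm rel}\le1/3<1/2=J^*$. In particular:
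\begin{enumerate}
\item the number $n$ in Theorem \ref{th:n} cannot be lowered;
\item if $\dim\mathcal H=\infty$, no sequence generated by Algorithm \ref{alg1} for \eqref{TP} has a feasible weak cluster point.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\bar x,\sigma)$ be feasible for the relaxation. Every cut satisfies $\hat L(\bar x,\sigma)\le\tilde f_i(\bar x)-a_i\sigma\le0$. The left side of \eqref{step} is defined by at most $\dim\mathcal H$ inequalities. By induction and Lemma \ref{lem:hidden}, every stored inequality satisfies $\hat q(\bar x,\sigma)\le0$. Applying the lemma to $q(x)=\inf_{\OA_k}J-J(x)$ gives $\inf_{\OA_k}J\le\sigma/2$.

For \eqref{TP}, the pair $(0,2/3)$ is feasible for the relaxation. Thus all minimizers of $J$ over the sets $\OA_k$ lie in the weakly closed ball $\bar B(0,\sqrt{2/3})$, which misses $\A$.
\end{proof}

\section{A nearly optimal rate with logarithmically many spheres}

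In this section $h=\sqrt{\eps/(16a)}$, and $\eps$ is small enough that $R+h\le\bar R$ and $\eps\le Gh$. Let $N_\eps=\lceil3n\log(8Gh/\eps)\rceil$.

On small sets we use the classical method of centres of gravity. It rests on Gr\"unbaum's theorem \cite{Grunbaum}: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

\begin{lemma}\label{lem:leaf}
Let $Q\subset E$ be a convex body of diameter at most $2h$. With at most $N_\eps$ cuts, one can either find $w\in Q$ with $f(w)\le\eps/2$, or ensure that every point of $Q$ violates one of these cuts.
\end{lemma}
\begin{proof}
Set $Q_0=Q$, and take a leading cut $L_j$ at the centroid $w_j$ of $Q_j$. Stop if $f(w_j)\le\eps/2$. Otherwise $L_j(x)>\eps/4+\langle g_j,x-w_j\rangle$ on $Q$. If $g_j=0$ we are done. If not, put $Q_{j+1}=\{x\in Q_j\mid\langle g_j,x-w_j\rangle\le0\}$.

Suppose that $x\in Q$ satisfies the first $N_\eps$ cuts, and let $\lambda=\eps/(8Gh)$. Then $\langle g_j,x-w_j\rangle<-\eps/4$ for each of them, so $x+\lambda(Q-x)\subset Q_{N_\eps}$. This gives $\lambda^n\le(1-1/e)^{N_\eps}<e^{-N_\eps/3}\le\lambda^n$, a contradiction.
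\end{proof}

Fix $\Gamma\ge2$. Let $\Lambda=n8^n\Gamma^{n-1}$, and let $D\ge1$ be the least integer with $\Gamma^Dh\ge\bar R$.

\begin{lemma}\label{lem:shell}
Let $0\le r\le R$ and $r<r'\le r+h$. Start from the set $\{\|x\|\ge r\}$. With at most $\Lambda^DN_\eps$ cuts and $1+D\Lambda+N_\eps$ spheres, one can either find $w$ with $\|w\|\le r'$ and $f(w)\le\eps/2$, or arrive at the set $\{\|x\|\ge r+2^{-D}(r'-r)\}$.
\end{lemma}
\begin{proof}
Let $\Sigma=\{r\le\|x\|\le r'\}$. We claim that, for $\varrho\ge h$ and any $c$, the set $\Sigma\cap\bar B(c,\Gamma\varrho)$ is covered by at most $\Lambda$ closed balls of radius $\varrho/2$ centred in $\Sigma$. Take a maximal $\varrho/2$-separated subset. The open balls of radius $\varrho/4$ around its points are disjoint, and they lie in $\bar B(c,2\Gamma\varrho)$ and in a shell of thickness $2\varrho$. By monotonicity of surface area for convex bodies, a sphere meets $\bar B(c,2\Gamma\varrho)$ in an area at most that of the boundary of this ball. Comparing volumes bounds the number of points by $2\varrho\, n(2\Gamma\varrho)^{n-1}(\varrho/4)^{-n}=\Lambda$.

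Put $s(x)=\|x\|^2-r^2$, $\varrho_j=\Gamma^jh$ and $\delta_j=2^{-j}(r'^2-r^2)$. For $c\in\Sigma$, let
\[
U_j(c)=\Big\{x\ \Big|\ \frac{\|x-c\|^2}{\varrho_j^2}+\frac{s(x)}{\delta_j}<1\Big\}.
\]
The condition $x\notin U_j(c)$ is one spherical inequality. A point of $U_j(c)$ with $s\ge0$ satisfies $\|x-c\|<\varrho_j$ and $s<\delta_j$. Conversely, $U_j(c)$ contains every point with $\|x-c\|\le\varrho_j/2$ and $s\le\delta_{j+1}$. By the claim,
\begin{equation}\label{cover}
U_{j+1}(c)\cap\{s\ge0\}\ \text{ is covered by at most $\Lambda$ sets }U_j(c'),\ c'\in\Sigma .
\end{equation}

We keep the inequality $s\ge0$ throughout, and stop if a suitable $w$ is found. We show by induction that $x\notin U_j(c)$ can be appended to the stored list using $\Lambda^jN_\eps$ cuts and $j\Lambda+N_\eps$ additional spheres. For $j=0$, apply Lemma \ref{lem:leaf} to $Q=\bar B(c,h)\cap\bar B(0,r')$, and replace the resulting cuts by $x\notin U_0(c)$. To pass from $j$ to $j+1$, derive the inequalities of \eqref{cover} one after another, and replace them by $x\notin U_{j+1}(c)$.

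Finally, $\Sigma\subset\bar B(0,\Gamma\varrho_{D-1})$, so $\{0\le s<\delta_D\}$ is covered by at most $\Lambda$ sets $U_{D-1}(c')$. In the same way we obtain $s\ge\delta_D$. By convexity of the square, $r^2+\delta_D\ge(r+2^{-D}(r'-r))^2$.
\end{proof}

\begin{theorem}\label{th:log}
Let $\gamma>0$. For all sufficiently small $\eps$, there is a scheme with $O(\log(1/\eps))$ spheres that reaches accuracy $\eps$ after $O(\eps^{-n/2-\gamma})$ cuts. The implied constants depend only on $n,\gamma,a,G$ and $\bar R$. The scheme is constructed from these numbers, $\eps$, and the cuts it generates.
\end{theorem}
\begin{proof}
Choose $\Gamma\ge2$ with $\Gamma^\gamma\ge2n8^n$. Start from $r=0$. Apply Lemma \ref{lem:shell} with $r'=r+h$, updating $r$ each time, until a point $w$ is found. Since $r\le R$ throughout, this takes at most $1+2^DR/h$ applications. At that moment $d:=\|w\|-r\le h$.

While $d>\eps/(2G)$, apply the lemma with $r'=r+d/2$, and update $w$ or $r$. Each application multiplies $d$ by at most $1-2^{-D-1}$, so there are $O(2^D\log(1/\eps))$ of them.

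Let $\hat x$ be the projection of the last $w$ onto $\bar B(0,r)$. Then $f(\hat x)\le\eps$, because $f$ is $G$-Lipschitz on $E$. Relax the final set to $\{\|x\|\ge\|\hat x\|\}$, over which $\hat x$ minimizes $J$.

Both $D$ and $N_\eps$ are $O(\log(1/\eps))$, which bounds the number of spheres. Also
\[
(2\Lambda)^D\le\Gamma^{D(n-1+\gamma)}\le(\Gamma\bar R/h)^{n-1+\gamma}.
\]
The number of cuts is therefore $O(h^{-n-\gamma}\log(1/\eps))=O(\eps^{-n/2-\gamma})$.
\end{proof}

\section{Logarithmically many spheres are necessary}

We now bound from below the number of cuts used by any scheme for \eqref{TP}. In a plane section, the upper boundary of the excluded region is made of circular arcs. The idea is that, when its corners are close together, this boundary cannot be raised on a short interval without being lowered much more nearby. An induction on the number of corners turns this into a quantitative bound.

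\subsection{Circular arcs}

An \emph{arc} is a function $\phi(\xi)=\zeta+\sqrt{r^2-(\xi-c)^2}$ on the domain $|\xi-c|<r$, extended by $-\infty$ elsewhere. We attach to it the affine function $\ell_\phi(\xi)=(c-\xi)/r$. The domain is $\{|\ell_\phi|<1\}$, and there $\phi'=\ell_\phi/\sqrt{1-\ell_\phi^2}$. We call $\phi$ \emph{flat} on an interval if $|\ell_\phi|\le1/2$ on that interval. By the mean value theorem, on the common domain of two arcs,
\begin{equation}\label{omega}
(\phi-\psi)'=\omega\cdot(\ell_\phi-\ell_\psi),\qquad\omega\ge1,
\end{equation}
and $\omega\le2$ where both are flat. We write $|Y|$ for the length of an interval $Y$.

\begin{lemma}\label{lem:arcs}
There is an absolute constant $C_0$ such that the following hold for all arcs $\phi,\psi$.
\begin{enumerate}
\item If the radius of $\phi$ is at most that of $\psi$, then $\{\phi>\psi\}$ is an interval.
\item Suppose that $\phi,\psi$ are finite and $|\phi-\psi|\le S$ at three points of a compact interval $Y$, whose mutual distances are at least $|Y|/256$. Then $|\ell_\phi-\ell_\psi|\le C_0S/|Y|$ on $Y$.
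\item If, in addition to the hypothesis of {\rm(ii)}, both arcs are flat on $Y$, then $|(\phi-\psi)'|\le2C_0S/|Y|$ and $|\phi-\psi|\le(1+2C_0)S$ on $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\ell_\phi-\ell_\psi$.

(i) Here $\ell$ is nonincreasing, so $\phi-\psi$ is quasiconcave on the common domain. This settles the case where the domain of $\phi$ is contained in that of $\psi$. The case of disjoint domains is clear. Otherwise exactly one endpoint of the domain of $\psi$ lies in the domain of $\phi$, say the left one. At that point $\ell_\phi<1=\ell_\psi$. Hence $\phi-\psi$ decreases on the common domain, while $\phi>\psi$ on the remaining, left part of the domain of $\phi$.

(ii) The affine function $\ell$ has constant sign on one of the two intervals between consecutive given points. Call it $Y'$. By \eqref{omega}, $\frac12|Y'|\max_{Y'}|\ell|\le\int_{Y'}|\ell|\le2S$. Since $|Y'|\ge|Y|/256$, we also have $\max_Y|\ell|\le257\max_{Y'}|\ell|$.

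(iii) Combine (ii) with \eqref{omega}, and integrate from one of the three points.
\end{proof}

\subsection{The boundary of the excluded region}

Fix a scheme with $M$ spheres for \eqref{TP}, and $0<h\le1/10$. We work in the plane of the first two coordinates $(\xi,\zeta)$, with open unit disc $\mathbb D$. Let
\[
V_k=\{\xi^2+\zeta^2<1-h^2\}\cup(\mathbb D\setminus\OA_k),\qquad
u_k(\xi)=\sup\{\zeta\mid(\xi,\zeta)\in V_k\},
\]
for $\xi\in X:=(-1/4,1/4)$. Let $\chi(\xi)=\sqrt{1-\xi^2}$.

\begin{lemma}\label{lem:env}
For every $k$:
\begin{enumerate}
\item $\chi-h^2\le u_k\le\chi$ on $X$;
\item $u_{k+1}\le u_k$ outside an interval of length $2h$;
\item $u_k$ is a maximum of finitely many arcs, and there is a set $Z_k$ of at most $2M$ points such that $u_k$ equals one of these arcs on each component of $X\setminus Z_k$. One can take $Z_0=\varnothing$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $u_k\ge u_0=\sqrt{1-h^2-\xi^2}\ge\chi-h^2$. A point of $V_{k+1}\setminus V_k$ violates $L_k$ and has squared norm in $[1-h^2,1)$. So (ii) follows from Lemma \ref{lem:local}.

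A stored inequality removes a convex set that misses the unit circle. If this set meets $\mathbb D$, its section by the plane is a disc inside $\mathbb D$. Thus $V_k$ is a union of at most $M+1$ discs, and $u_k$ is the maximum of their upper arcs. Insert these arcs in order of decreasing radius. The first has radius at least $\sqrt{1-h^2}$, so it is finite on $X$. By Lemma \ref{lem:arcs}(i), each later arc exceeds the maximum of the earlier ones exactly on an interval, and so adds at most two points to $Z_k$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:main}
There is an absolute constant $K\ge1$ with the following property. Let $p\ge1$, let $\mu\ge0$ be an integer, and put $A_\mu=3h(Kp)^\mu$. Let $W\subset X$ be a nonempty open interval, and let $s<t$. Suppose that $W$ contains no point of $Z_s\cup Z_t$, and fewer than $\mu$ points of $Z_k$ whenever $s<k<t$. Then
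\begin{equation}\label{gain}
\inf_W\,(u_t-u_s)\le(t-s)\,h^2\Big(\frac{A_\mu}{|W|}\Big)^p .
\end{equation}
\end{lemma}
\begin{proof}
If $\mu=0$, the hypothesis forces $t=s+1$. Then \eqref{gain} follows from Lemma \ref{lem:env}(i) if $|W|\le3h$, and from Lemma \ref{lem:env}(ii) otherwise.

Assume the statement for $\mu$, and let $W,s,t$ satisfy the hypothesis for $\mu+1$. Let $N\ge4$ be an integer with $N^2\ge4C_0$; it will be fixed as an absolute constant in Step 3. Below, $C$ denotes absolute constants that do not depend on $N$.

\smallskip
\emph{Step 1: cells and simple times.} Subdivide $W$ by increasing points $(\xi_i)_{i\in\mathbb Z}$, tending to its two endpoints, with
\[
\xi_{i+1}-\xi_i=\Delta_i=2^{-|i|/p}\Delta .
\]
Since $\sum_i2^{-|i|/p}\le1+2p/\log2\le4p$, we have $\Delta\ge|W|/(4p)$. Consecutive lengths $\Delta_i$ differ by a factor of at most $2$. Divide each $[\xi_i,\xi_{i+1}]$ into $N^2$ equal intervals, and call their interiors \emph{cells}.

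Call a time $k\in\{s,\dots,t\}$ \emph{simple} if $Z_k\cap W$ is contained in one cell, and choose such a cell $c_k$. The times $s$ and $t$ are simple. At a simple time, there are two arcs $\phi_k^\pm\le u_k$ such that, on $W\setminus c_k$, we have $u_k=\phi_k^-$ to the left of $c_k$ and $u_k=\phi_k^+$ to its right. At any other time, every cell contains fewer than $\mu$ points of $Z_k$.

Let $k<k'$ be consecutive simple times, and put
\[
d=u_{k'}-u_k,\qquad\eta=(k'-k)\,h^2(N^2A_\mu/\Delta)^p .
\]
The induction hypothesis applies, between $k$ and $k'$, to every cell other than $c_k$ and $c_{k'}$. For such a cell $c\subset[\xi_i,\xi_{i+1}]$, it gives
\begin{equation}\label{cell}
\inf_c d\le2^{|i|}\eta .
\end{equation}

\smallskip
\emph{Step 2: an estimate at the grid points.} We claim that, for every $i\in\mathbb Z$,
\begin{equation}\label{point}
d(\xi_i)\le8\cdot2^{|i|}\eta+\frac CN S_i,\qquad\text{where }S_i=\sum_{|j-i|\le4}|d(\xi_j)| .
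\end{equation}
If $\Delta_i\le N^2h$, then $2^{|i|}\eta\ge h^2(N^2A_\mu/\Delta_i)^p\ge h^2\ge d(\xi_i)$, and we are done.

Assume that $\Delta_i>N^2h$, and let $Y=[\xi_{i-4},\xi_{i+4}]$. Each of its eight grid intervals has length at least $|Y|/256$. Suppose that an arc $\phi$ coincides with $u_k$, or with $u_{k'}$, at three grid points of $Y$. Lemmas \ref{lem:env}(i) and \ref{lem:arcs}(ii) give $|\ell_\phi-\ell_\chi|\le C_0h^2/|Y|\le1/4$ on $Y$. Since $\ell_\chi(\xi)=-\xi$, every such arc is flat on $Y$.

\emph{Case 1: one of $[\xi_{i-2},\xi_i]$ and $[\xi_i,\xi_{i+2}]$ contains neither $c_k$ nor $c_{k'}$.} On that interval $d$ is a difference of two flat arcs, so $|d'|\le CS_i/\Delta_i$ by Lemma \ref{lem:arcs}(iii). The interval contains a cell with endpoint $\xi_i$, of length at most $2\Delta_i/N^2$. Applying \eqref{cell} to this cell gives \eqref{point}.

\emph{Case 2: each of the two intervals contains one of these cells.} We treat $c_k\subset[\xi_{i-2},\xi_i]$ and $c_{k'}\subset[\xi_i,\xi_{i+2}]$. For the other order, exchange left and right. The four arcs $\phi_k^\pm,\phi_{k'}^\pm$ are flat on $Y$. Put $d^\pm=\phi_{k'}^\pm-\phi_k^\pm$. Then $d=d^-$ to the left of $c_k$, and $d=d^+$ to the right of $c_{k'}$. Lemma \ref{lem:arcs}(iii), used with the three outermost grid points on each side, gives
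\begin{equation}\label{dpm}
|d^\pm|\le CS_i,\qquad|(d^\pm)'|\le CS_i/\Delta_i\qquad\text{on }Y .
\end{equation}
Let $H$ be the closed interval between $c_k$ and $c_{k'}$. It contains $\xi_i$. On $H$ we have $u_k=\phi_k^+\ge\phi_k^-$ and $u_{k'}=\phi_{k'}^-\ge\phi_{k'}^+$. Hence
\begin{equation}\label{sandwich}
d^+\le d\le d^-\qquad\text{on }H .
\end{equation}

If $|H|\le\Delta_i/N$, consider the cell immediately to the left of $c_k$. Its points are within $13\Delta_i/N$ of $\xi_i$. On this cell $d=d^-$, and by \eqref{cell} its infimum there is at most $2^{|i|+3}\eta$. Now \eqref{point} follows from \eqref{dpm} and $d(\xi_i)\le d^-(\xi_i)$.

If $|H|>\Delta_i/N$, then \eqref{dpm} and \eqref{sandwich} give $|d|\le CS_i$ on $H$, where $d$ is a difference of two flat arcs. Apply Lemma \ref{lem:arcs}(iii) on $H$, with its endpoints and midpoint. We get $|d'|\le CNS_i/\Delta_i$ on $H$. As $N\ge4$, the interval $H$ contains a cell with endpoint $\xi_i$, of length at most $2\Delta_i/N^2$. Again \eqref{cell} gives \eqref{point}.

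\smallskip
\emph{Step 3: a weighted average.} Write $d_+=\max\{d,0\}$. The right side of \eqref{point} also bounds $d_+(\xi_i)$. Multiply by $4^{-|i|}$ and sum over $i$; all the series converge because $|d|\le h^2$. This gives
\[
\sum_i4^{-|i|}d_+(\xi_i)\le24\eta+\frac{9\cdot4^4\,C}{N}\sum_i4^{-|i|}|d(\xi_i)| .
\]
Fix $N$ so that the last fraction is at most $1/2$. Since $d=2d_+-|d|$, we obtain
\[
\sum_i4^{-|i|}(u_{k'}-u_k)(\xi_i)\le48\eta .
\]
Add these inequalities over all pairs of consecutive simple times. The left sides telescope. As $\sum_i4^{-|i|}\ge1$ and $\Delta\ge|W|/(4p)$,
\[
\inf_W(u_t-u_s)\le48(t-s)h^2\Big(\frac{4pN^2A_\mu}{|W|}\Big)^p .
\]
This implies \eqref{gain} for $\mu+1$, with $K=192N^2$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
There is an absolute constant $K_0\ge1$ such that the following holds for all $n\ge2$ and $0<\eps\le1/200$. Suppose that a scheme with $M$ spheres for \eqref{TP} satisfies $\min_{\OA_T}J\ge J^*-\eps/2$. This is the case if it reaches accuracy $\eps$ after $T$ cuts. Then
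\begin{equation}\label{tradeoff}
T\ge\Big(\frac{\eps^{-1/2}}{(K_0\,p)^{2M+1}}\Big)^p\qquad\text{for every }p\ge1 .
\end{equation}
In particular:
\begin{enumerate}
\item if $T\le\eps^{-\beta}$ with $\beta\ge1$, then $\displaystyle 2M+1\ge\frac{\log(1/\eps)}{4\log(4K_0\beta)}$;
\item if $\eps\le(eK_0)^{-(4M+2)}$, then $\displaystyle T\ge\exp\Big(\frac{2M+1}{eK_0}\,\eps^{-1/(4M+2)}\Big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If a minimizer $\hat x$ over $\OA_T$ has $f(\hat x)\le\eps$, then $\|\hat x\|\le1$ and $1-\|\hat x\|^2\le\eps$. So reaching accuracy $\eps$ does imply the hypothesis.

Let $h=\sqrt{2\eps}$ and $\mu=2M+1$. The set $V_T$ contains the open disc of radius $\sqrt{1-h^2/2}$ centred at $0$. Hence, on $X$,
\[
u_T-u_0\ge\sqrt{1-h^2/2-\xi^2}-\sqrt{1-h^2-\xi^2}\ge h^2/4 .
\]
Some component $W$ of $X\setminus Z_T$ has length at least $1/(2\mu)$. Lemma \ref{lem:main}, with $s=0$ and $t=T$, gives $1/4\le T\,(6\mu h(Kp)^\mu)^p$. Since $24\sqrt2\,\mu\le34^\mu$, this yields \eqref{tradeoff} with $K_0=34K$.

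For (i), take $p=4\beta$. For (ii), take $p=\eps^{-1/(2\mu)}/(eK_0)$.
\end{proof}

\section{Conclusions}

Theorem \ref{th:rate} gives the convergence theorem of \cite{BBPR} a rate of optimal order, without any smoothness assumption. Theorems \ref{th:n} and \ref{th:fewer} show that exactly $n$ stored spheres are needed for global convergence. Theorems \ref{th:log} and \ref{th:lower} show that $\Theta(\log(1/\eps))$ are needed for a polynomial rate.

Algorithm \ref{alg2} is not a practical method: the length $N(\tau)$ of its passes grows like an iterated exponential in higher dimensions. By Theorem \ref{th:lower}, every scheme with bounded memory is slow, but we have not determined the best rate for fixed $M$. We also leave open whether the loss $\gamma$ in Theorem \ref{th:log} can be removed.

\end{document}
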